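\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Superposition Principle for Semi-global Stabilization of Input-Constrained Linear Plants by Switched Partial-Model Predictive Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In parallel-switched Model Predictive Control, several controllers share the actuators of one plant and a supervisor forwards one input at a time. A controller that predicts only part of the state can excite modes it does not see. We determine when such a bank, with exact partial models, can stabilize an input-constrained linear discrete-time plant from any prescribed bounded set. This is possible if and only if the plant is stabilizable, has no eigenvalue outside the closed unit disc, and is detected by the models jointly. A centralized controller with the same measurements needs the same conditions. Jordan blocks and overlapping models are allowed. We obtain recursive feasibility, exponential stability, and input-to-state stability for small unmeasured disturbances. These hold for every switching signal that has a sufficient average dwell time and gives each controller a prescribed share of each window of a prescribed length. The key is an explicit low-gain formula that is linear in its weight matrix. Each controller evaluates it on its own model, using shared scalar parameters that must be small enough for the plant. The stage costs are quadratic with a cross term, and convergence may be slow. In contrast, standard Riccati tuning can leave two double integrators impossible to stabilize for any supervisor.
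\end{abstract}

\section{Introduction}
Different control objectives usually concern different parts of a plant. It is therefore attractive to give each objective its own Model Predictive Controller (MPC) with a small prediction model, and to let a supervisor assign the actuators. Niep\"otter, Grimm, and Cunis \cite{source} propose this structure as parallel-switched MPC (pSMPC). Their prediction states are images of the plant state that determine it only jointly. Hence the active MPC may undo the work of the others without noticing. This work asks for which plants the structure can succeed at all. For semi-global stabilization of linear plants with input constraints, we show that it succeeds whenever a centralized controller does.

\subsection{Literature Review}
The stability results of \cite{source} restrict the optimal value of each MPC at its activation times. Input-to-state stability (ISS) of the whole plant is addressed there for open-loop asymptotically stable plants with known disturbances. Whether a stabilizing switching signal exists for partial models of other plants is not examined. Switching between cost functionals \cite{mueller} and multiplexed MPC \cite{ling} use a model of the whole plant. In network scheduling \cite{kundu}, the plants are decoupled, so that serving one does not excite the others. Time-sharing of actuators among vibration modes was proposed in \cite{baz}.

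The linear plants that one bounded feedback can stabilize globally or semi-globally are classical \cite{teel,lin,yang}. Two extensions are closest to our result. Chitour and Sigalotti \cite{chitour} stabilize continuous-time plants without exponentially unstable modes when one full-state feedback is multiplied by an unknown persistently exciting scalar. Deliu et al.\ \cite{deliu} treat decentralized dynamic controllers that act simultaneously on saturated channels, assuming that the eigenvalues on the unit circle are simple. We borrow the ideas of low-gain tuning \cite{davison,lin}, separated scales along integrator chains \cite{teel}, average dwell time \cite{hespanha}, and controller matching \cite{zanon}.

\subsection{Contribution}
We give necessary and sufficient conditions for semi-global stabilization of input-constrained linear plants by pSMPC with exact partial models and quadratic costs, cross terms being allowed. The plant may be polynomially unstable. The supervisor only has to switch fairly and, on average, slowly enough. It evaluates no Lyapunov function and does not measure the disturbance, which must be small.

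The new tool is a gain that is linear in a weight matrix. It remains stabilizing when the weight is singular at every instant, as long as it is positive on average and does not resonate with the plant. By linearity, switching between separately designed controllers amounts to varying the weight of one centralized controller.

Section~\ref{sec:pre} states the problem. Section~\ref{sec:main} contains the results and proofs, and Section~\ref{sec:ex} gives an example that can be checked by hand.

\section{Preliminaries}\label{sec:pre}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_P^2=x^TPx$, and $\|\nu\|_\infty=\sup_k\|\nu(k)\|$. A star denotes the conjugate transpose and $x^+$ the successor of $x$. A matrix is Schur if its eigenvalues lie in the open unit disc. An eigenvalue of modulus one is \emph{critical}, and $\Lambda$ is the set of critical eigenvalues of $A$. For $\lambda\in\Lambda$, let $\Pi_\lambda$ be the spectral projector and $Z_\lambda=(\bar\lambda A-I)\Pi_\lambda$. The matrix $Z_\lambda$ is nilpotent.

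\subsection{Control Structure}
The sampled plant and the prediction models are
\begin{align}
\xi(k+1)&=A\xi(k)+Bu(k)+\nu(k),\label{eq:plant}\\
x^i(k+1)&=A_ix^i(k)+B_iu(k),\label{eq:model}
\end{align}
with $\xi\in\mathbb R^n$ and $i\in\mathcal I=\{1,\dots,M_c\}$. The input lies in a compact convex set $\mathcal U\subset\mathbb R^m$ with the origin in its interior. MPC $i$ receives only $x^i=T_i\xi\in\mathbb R^{n_i}$. At time $k$, the supervisor applies the input of MPC $\sigma(k)$.

\begin{assumption}\label{a:model}
Each $T_i$ is surjective, $T_iA=A_iT_i$, and $T_iB=B_i$.
\end{assumption}
\begin{assumption}\label{a:det}
No eigenvector of $A$ with eigenvalue $|\lambda|\ge1$ is annihilated by all $T_i$.
\end{assumption}
\begin{assumption}\label{a:plant}
The pair $(A,B)$ is stabilizable, and all eigenvalues of $A$ lie in the closed unit disc.
\end{assumption}

Assumption~\ref{a:model} is the linear form of \cite[Assumption~1]{source} and holds throughout. For any output $C_i\xi$, the observable part of the plant is such a model. Assumptions~\ref{a:det} and~\ref{a:plant} weaken Assumptions~3 and~4 of \cite{source}. Each pair $(A_i,B_i)$ inherits Assumption~\ref{a:plant}, because a left eigenvector $\psi$ of $A_i$ gives the left eigenvector $\psi T_i$ of $A$.

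\subsection{Model Predictive Control}
MPC $i$ returns the first input of the optimal control problem (OCP)
\begin{equation}\label{eq:ocp}
\begin{aligned}
\min_{u_0,\dots,u_{N-1}}\ &\sum_{j=0}^{N-1}\ell_i(x_j,u_j)+\|x_N\|_{P_i}^2\\
\text{s.t.}\quad&x_{j+1}=A_ix_j+B_iu_j,\quad x_0=x^i(k),\\
&u_j\in\mathcal U,\quad x_N\in\mathcal X_i^f.
\end{aligned}
\end{equation}
We obtain its ingredients by controller matching, cf.\ \cite{zanon}. Given $K_i$ such that $F_i=A_i-B_iK_i$ is Schur, let $P_i-F_i^TP_iF_i=I$ and
\[
\ell_i(x,u)=\|x\|_{P_i}^2-\|A_ix+B_iu\|_{P_i}^2+r_i\|u+K_ix\|^2.
\]
Let $\mathcal X_i^f$ be a ball of the norm $\|\cdot\|_{P_i}$, centered at the origin, on which $-K_ix\in\mathcal U$. This set is invariant under $F_i$.

\begin{lemma}\label{l:match}
For large $r_i>0$, the form $\ell_i$ is positive definite. If the inputs $u_j=-K_iF_i^jx^i(k)$ are feasible for \eqref{eq:ocp}, they are its unique solution.
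\end{lemma}
\begin{proof}
With $v=u+K_ix$, we have
\[
\ell_i=\|x\|^2-2v^TB_i^TP_iF_ix+v^T(r_iI-B_i^TP_iB_i)v,
\]
which is positive definite for large $r_i$. The cost in \eqref{eq:ocp} telescopes to $\|x_0\|_{P_i}^2+r_i\sum_j\|u_j+K_ix_j\|^2$.
\end{proof}

\subsection{Switching Signals}
A \emph{window} is a set of $L$ consecutive time instants.

\begin{definition}
A signal $\sigma$ belongs to $\mathcal S(\eta,\tau,L)$ if every window contains at least $\eta L$ active instants of each MPC and splits into at most $L/\tau$ intervals on which $\sigma$ is constant.
\end{definition}

Thus $\eta$ is a guaranteed share and $\tau$ an average dwell time. For $\tau=1$ the second condition is void. Cycling through the MPCs with $2\tau$ steps each gives a signal in $\mathcal S(1/M_c,\tau,2M_c\tau)$. Signals may be generated online by any rule.

\section{Main Results}\label{sec:main}
We first show that no switching condition can compensate for an unsuitable tuning, even if all MPCs use the same weights.

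\begin{proposition}\label{p:ric}
There are a plant and two models satisfying Assumptions~\ref{a:model}--\ref{a:plant}, and positive definite weights $Q,R$, with the following property. If both MPCs use the stage cost $\|x\|_Q^2+\|u\|_R^2$ and the Riccati terminal cost, no supervisor makes the origin locally asymptotically stable.
\end{proposition}
\begin{proof}
Let $x^1=(\xi_1,\xi_2)$, $x^2=(\xi_3,\xi_4)$, and
\begin{equation}\label{eq:ex}
\begin{aligned}
\xi_1^+&=\xi_1+\xi_2+u_2,&\xi_2^+&=\xi_2-u_1,\\
\xi_3^+&=\xi_3+\xi_4+u_1,&\xi_4^+&=\xi_4-u_2.
\end{aligned}
\end{equation}
In the coordinates $(\xi_1+\xi_4,\xi_2,\xi_3+\xi_2,\xi_4)$, this is a pair of decoupled double integrators. Take $R=I$ and $Q=\frac23\left[\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right]$. Since $B_i$ is orthogonal and $Q+\frac23A_i^TA_i=2I$, the Riccati solution is $2I$. Near the origin, MPC~1 therefore applies $u_1=\frac23\xi_2$ and $u_2=-\frac23(\xi_1+\xi_2)$, and MPC~2 acts symmetrically.

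Both closed-loop matrices have nonnegative entries. Moreover, the sum of the four states increases by $\xi_2+\xi_4$ in each step. Starting from a nonzero nonnegative state, this sum cannot decrease while the state stays near the origin.
\end{proof}

\subsection{Nominal: Superposition Framework}
Let $D\ge1$ satisfy $Z_\lambda^D=0$ for all $\lambda\in\Lambda$. Under Assumption~\ref{a:det}, one can take $D=\max_in_i$. Indeed, the range of $Z_\lambda^D$ is then an invariant subspace annihilated by all $T_i$, and it would otherwise contain a critical eigenvector. For $\kappa,\eps\in(0,1)$ and a real symmetric matrix $W$, define
\begin{align}
p(s)&=\eps\prod_{j=1}^{D-1}\big(s+\eps^{2^j}\big),\quad
G_\lambda=(\kappa I-Z_\lambda)^{-1}\Pi_\lambda B,\nonumber\\
K(W)&=\sum_{\lambda\in\Lambda}\lambda\,G_\lambda^*\,W\,p(Z_\lambda)\Pi_\lambda.\label{eq:K}
\end{align}
This matrix is real, because conjugate eigenvalues contribute conjugate terms. MPC $i$ chooses any $W_i\succ0$ and obtains $K_i$ by evaluating \eqref{eq:K} for $(A_i,B_i,W_i)$. Only $D$, $\kappa$, and $\eps$ are shared.

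\begin{lemma}\label{l:sup}
$K_iT_i=K(T_i^TW_iT_i)$ for all $i\in\mathcal I$.
\end{lemma}
\begin{proof}
We have $T_if(A)=f(A_i)T_i$ for every function $f$ analytic near the spectrum of $A$. The matrices $(\kappa I-Z_\lambda)^{-1}\Pi_\lambda$ and $p(Z_\lambda)\Pi_\lambda$ are such functions of $A$. Their counterparts for $A_i$ vanish if $\lambda$ is not an eigenvalue of $A_i$. Together with $T_iB=B_i$, this proves the identity term by term.
\end{proof}

The next lemma is the core of the paper.

\begin{lemma}\label{l:key}
Let Assumption~\ref{a:plant} hold and let $a,b>0$. For every sufficiently small $\kappa$ there is a constant $c_\kappa$ such that the following holds for every $L$ and all $\eps\le\eps_0(\kappa,L)$. Let $W(k)$ be real symmetric with $\|W(k)\|\le b$, and let every window $\mathcal W$ satisfy
\begin{align}
\sum_{k\in\mathcal W}z^*W(k)z&\ge aL\|z\|^2,\label{eq:P}\\
\Big\|\sum_{k\in\mathcal W}(\lambda'/\lambda)^kW(k)\Big\|&\le\kappa^DL\label{eq:S}
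\end{align}
for all eigenvectors $z$ of critical eigenvalues and all distinct $\lambda,\lambda'\in\Lambda$. Then the system
\begin{equation}\label{eq:ltv}
\xi^+=A\xi+Bu,\qquad u=-K(W(k))\xi+v
\end{equation}
is exponentially stable for $v=0$, uniformly in the initial time and in $W(\cdot)$. Moreover, whenever $\|W'\|\le b$,
\begin{equation}\label{eq:energy}
\sum_{k\ge0}\|K(W')\xi(k)\|^2\le c_\kappa\Big(\eps\|\xi(0)\|^2+\sum_{k\ge0}\|v(k)\|^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
The claim is trivial if $\Lambda$ is empty. Below, $c$ denotes constants that depend only on $A,B,D,a,b$. The symbol $O(t)$ denotes a possibly time-dependent quantity of norm at most $ct$. We assume $\eps\le\kappa^{D+1}$.

\emph{Step 1: Polynomials.} For $1\le j\le D$, put
\[
\eps_j=\eps^{2^{D-j}},\quad\mu_j=\eps_j\cdots\eps_D,\quad p_j(s)=\mu_j\prod_{t=1}^{j-1}(s+\eps_t).
\]
The numbers $\eps_j$ and $\mu_j$ increase with $j$ up to $\eps_D=\mu_D=\eps$, and $p_D=p$. For $j<D$,
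\begin{equation}\label{eq:rec}
\eps_j=\eps\mu_{j+1},\qquad sp_j=\eps_j(p_{j+1}-p_j).
\end{equation}
Let $d\le D$. We claim that multiplication by $s$ in $\mathbb C[s]/(s^d)$ has a matrix of size $O(\eps\mu_d)$ in the basis $p_1,\dots,p_d$. For the images of $p_1,\dots,p_{d-1}$, this is \eqref{eq:rec}. Induction, multiplying by $s/\eps_j$ in each step, gives
\[
\mu_js^{j-1}=p_j+\sum_{t<j}O(1)p_t
\]
with scalar coefficients. Taking $j=d$ and multiplying by $s$ yields $sp_d=\sum_{t<d}O(1)sp_t$ modulo $s^d$, which proves the claim.

Now $p=p_d\prod_{j=d}^{D-1}(1+s/\eps_j)$, and $\mu_d\le\eps_j$ for $j\ge d$. Hence, in this basis and modulo $s^d$,
\begin{equation}\label{eq:pmod}
p=p_d+O(\eps),\qquad s^tp=O(\eps)\quad(1\le t<d).
\end{equation}

\emph{Step 2: Coordinates.} Fix $\lambda\in\Lambda$ and omit it as an index. Choose a Jordan basis $g_lZ^t$, $0\le t<d_l$, of the row space of $\Pi$, where $g_lZ^{d_l}=0$ and $d_1\ge d_2\ge\cdots$. The rows $g_lZ^{d_l-1}$ are independent left eigenvectors of $A$. By stabilizability, the rows $\beta_l=g_lZ^{d_l-1}B$ are independent.

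We may rescale $g_l$ and add to it multiples of $g_{l'}Z^{d_{l'}-d_l}$ with $l'<l$. By the Gram--Schmidt process, we can thus assume that the matrix $\beta$ with rows $\beta_l$ satisfies $\be\mkern0mu$$\beta\beta^*=I$.

Let $e_{l,t}$ be the basis of the range of $\Pi$ dual to $g_lZ^t$. The vectors $e_{l,0}$ are independent and satisfy $Ze_{l,0}=0$. Let $S$ be the matrix with these columns. Define
\[
z(k)=\lambda^{-k}\Pi\xi(k),\quad X_{l,j}=g_lp_j(Z)z,\quad y_l=X_{l,d_l}
\]
for $1\le j\le d_l$. Let $X$ collect all $X_{l,j}$ for all $\lambda$. Since $p_j$ has degree $j-1$, these are coordinates on the critical subspace. By the definition of $p_j$ and by \eqref{eq:pmod},
\begin{equation}\label{eq:out}
X_{l,j}=O(\mu_j\|\xi\|),\qquad p(Z)z=Sy+O(\eps\|X\|).
\end{equation}

\emph{Step 3: Input directions.} Let $h$ have the rows $h_l=g_lG$, and let $\Delta=\diag(\kappa^{-d_l})$. Expanding the resolvent gives
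\[
G=O(\kappa^{-D}),\qquad h=\Delta(\beta+O(\kappa)).
\]
The identity $ZG=\kappa G-\Pi B$ gives $g_lZ^tG=\kappa^th_l+O(1)$, and therefore
\[
G=\sum_{l,t}e_{l,t}\,g_lZ^tG=(S+O(\kappa))h+O(1).
\]
Put $\Gamma=\beta h^*=(I+O(\kappa))\Delta$. For small $\kappa$, this matrix is invertible with $\Gamma^{-1}=O(\kappa)$. Using \eqref{eq:out}, we obtain
\begin{equation}\label{eq:pos}
\Gamma^{-1}\beta G^*W(k)p(Z)z=S^*W(k)Sy+O(\kappa\|X\|).
\end{equation}
We also obtain
\begin{equation}\label{eq:Kb}
K(W')\xi=O(\kappa^{-D}\|X\|)\quad\text{for }\|W'\|\le b.
\end{equation}
With $\delta=\kappa(\|X\|+\|v\|)$, it follows that $\eps u=O(\delta)$.

\emph{Step 4: Dynamics.} We have $z^+=z+Zz+\Pi B\tilde u$, where $\tilde u=\lambda^{-k-1}u$, that is,
\begin{equation}\label{eq:ut}
\tilde u=\lambda^{-k-1}v-\sum_{\lambda'\in\Lambda}\Big(\frac{\lambda'}{\lambda}\Big)^{k+1}G_{\lambda'}^*W(k)p(Z_{\lambda'})z_{\lambda'}.
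\end{equation}
For $j<d_l$, we have $g_lp_j(Z)B=O(\mu_j)=O(\eps_j\eps)$. Hence \eqref{eq:rec} gives
\begin{equation}\label{eq:filt}
X_{l,j}^+=(1-\eps_j)X_{l,j}+\eps_j\big(X_{l,j+1}+O(\delta)\big).
\end{equation}
For $j=d_l$, we have $g_lp_j(Z)B=\mu_j(\beta_l+O(\eps))$, and Step~1 gives $g_lp_j(Z)Zz=O(\eps\mu_j\|X\|)$. With $M=\diag(\mu_{d_l})$, this means
\begin{equation}\label{eq:y}
y^+=y+M\big(\beta\tilde u+O(\delta)\big).
\end{equation}

Gaussian elimination gives $\Gamma\Delta^{-1}=\Theta_-\Theta_+$, with $\Theta_-$ lower triangular, $\Theta_+$ upper triangular, and $\Theta_\pm=I+O(\kappa)$. Put
\[
\Phi=M\Theta_-M^{-1},\quad\Psi=\Delta^{-1}\Theta_+\Delta,\quad\Sigma=M\Delta.
\]
Then $M\Gamma=\Phi\Sigma\Psi$. The diagonals of $M$ and $\Delta$ are nonincreasing, so these two conjugations enlarge no entry. Thus $\Phi=I+O(\kappa)$ and $\Psi=I+O(\kappa)$.

Set $w=\Phi^{-1}y$. Equation \eqref{eq:y} becomes
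\[
w^+=w+\Sigma\Psi\Gamma^{-1}\big(\beta\tilde u+O(\delta)\big).
\]
Insert \eqref{eq:ut}, and use \eqref{eq:pos} for $\lambda'=\lambda$ and \eqref{eq:out} for $\lambda'\ne\lambda$. From now on, let $w$ and $\Sigma$ be stacked over all $\lambda$. The result is
\begin{equation}\label{eq:w}
w^+=w-\Sigma\big(\Omega(k)w+f\big),\qquad f=O(\delta),
\end{equation}
where $\Sigma$ is positive diagonal and $\Omega$ has the blocks
\begin{align*}
\Omega_{\lambda\lambda}&=S_\lambda^*W(k)S_\lambda,\\
\Omega_{\lambda\lambda'}&=(\lambda'/\lambda)^{k+1}\,\Psi_\lambda\Gamma_\lambda^{-1}\beta_\lambda G_{\lambda'}^*\,W(k)S_{\lambda'}\Phi_{\lambda'}.
\end{align*}
The constant factor $\Psi_\lambda\Gamma_\lambda^{-1}\beta_\lambda G_{\lambda'}^*$ is $O(\kappa^{1-D})$. By \eqref{eq:S}, each off-diagonal block sums to $O(\kappa L)$ over a window. By \eqref{eq:P}, each diagonal block sums to at least $aLS_\lambda^*S_\lambda$. Hence there is $a_0>0$, independent of $\kappa,\eps,L$, such that for small $\kappa$ and all vectors $q$,
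\begin{equation}\label{eq:avg}
\re\sum_{k\in\mathcal W}q^*(\Omega(k)-a_0I)q\ge0.
\end{equation}

\emph{Step 5: Energy estimate.} Let $V=w^*\Sigma^{-1}w$ and $\phi=\Omega w+f$. Then
\[
V^+-V=-2\re w^*\phi+\phi^*\Sigma\phi.
\]
Let $c'$ denote constants that may also depend on $\kappa$ and $L$, but not on $\eps$. We have $\|\Omega\|\le c'$ and $\|\Sigma\|\le c'\eps$.

Consider a window starting at $k_0$ and put $E=\sum_{\mathcal W}(\|w\|^2+\|f\|^2)$. On this window, \eqref{eq:w} gives $\|w(k)-w(k_0)\|\le c'\eps\sqrt E$. Comparison with \eqref{eq:avg} for $q=w(k_0)$ shows that
\[
\re\sum_{\mathcal W}w^*(\Omega-a_0I)w\ge-c'\eps E.
\]
For sufficiently small $\eps$, therefore,
\begin{align*}
&V(k_0+L)-V(k_0)\\
&\quad\le\sum_{\mathcal W}\big(-2a_0\|w\|^2+2\|w\|\|f\|\big)+c'\eps E\\
&\quad\le\sum_{\mathcal W}\big(-a_0\|w\|^2+3\|f\|^2/a_0\big).
\end{align*}
In each block, $w=M\Theta_-^{-1}M^{-1}y$. So $w_l=O(\mu_{d_l}\|\xi\|)$ by \eqref{eq:out}, and $V(0)\le c\eps\|\xi(0)\|^2$.

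Let $\sum$ now range over any finite number of successive disjoint windows starting at time zero. We have shown that
\begin{equation}\label{eq:ysum}
\sum\|y\|^2\le c\sum\|w\|^2\le c\eps\|\xi(0)\|^2+c\sum\delta^2.
\end{equation}
Apply convexity of the squared modulus to \eqref{eq:filt}, sum over time, and divide by $\eps_j$. This gives
\[
\sum|X_{l,j}|^2\le\frac{|X_{l,j}(0)|^2}{\eps_j}+2\sum|X_{l,j+1}|^2+c\sum\delta^2.
\]
The first term is at most $c\eps\|\xi(0)\|^2$ by \eqref{eq:out}. Downward induction on $j$, starting from \eqref{eq:ysum}, yields
\[
\sum\|X\|^2\le c\eps\|\xi(0)\|^2+c\kappa^2\sum\big(\|X\|^2+\|v\|^2\big).
\]
Here $c$ does not depend on $\kappa$, $\eps$, or $L$. For $c\kappa^2\le\frac12$, we absorb the term in $X$ and let the number of windows grow:
\begin{equation}\label{eq:X}
\sum_{k\ge0}\|X(k)\|^2\le2c\eps\|\xi(0)\|^2+\sum_{k\ge0}\|v(k)\|^2.
\end{equation}
Together with \eqref{eq:Kb}, this proves \eqref{eq:energy}.

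\emph{Step 6: Stability.} Let $v=0$ and fix all parameters. The critical component of $\xi$ evolves independently of the remaining component, and its norm is equivalent to $\|X\|$. The hypotheses are invariant under time shifts. Hence \eqref{eq:X} gives
\[
J(k):=\sum_{t\ge k}\|X(t)\|^2\le C\|X(k)\|^2
\]
with $C>1$ independent of $k$ and $W(\cdot)$. Then $J(k+1)\le(1-1/C)J(k)$, so $X$ and $u$ decay exponentially. The remaining component of $\xi$ has Schur dynamics driven by $u$, and it decays exponentially as well.
\end{proof}

\begin{theorem}\label{t:nom}
Let Assumption~\ref{a:model} hold and let $\nu=0$.

(a) Suppose that Assumptions~\ref{a:det} and~\ref{a:plant} hold. Fix $W_i\succ0$ and $\eta\in(0,1/M_c]$. For every sufficiently small $\kappa$ there is an integer $\tau$, equal to one if $|\Lambda|\le1$, with the following property. Given $L$ and a bounded set $\mathcal X_0$, choose $\eps$ sufficiently small and then $N$ sufficiently large. Then all $F_i$ are Schur, and there are $C>0$ and $\rho<1$ such that, for all $\xi(0)\in\mathcal X_0$ and all $\sigma\in\mathcal S(\eta,\tau,L)$, every OCP \eqref{eq:ocp} is feasible at every instant and
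\[
\|\xi(k)\|\le C\rho^k\|\xi(0)\|.
\]

(b) Suppose that Assumption~\ref{a:det} or~\ref{a:plant} fails. Then there is a bounded set of initial states that no pSMPC steers to the origin. The same holds for every causal controller that reads all $x^i$ and has inputs in $\mathcal U$.
\end{theorem}
\begin{proof}
(a) Consider first the linear loop $u=-K_{\sigma(k)}T_{\sigma(k)}\xi$. By Lemma~\ref{l:sup}, it is \eqref{eq:ltv} with $v=0$ and $W(k)=\hat W_{\sigma(k)}$, where $\hat W_i=T_i^TW_iT_i$. Put $b=\max_i\|\hat W_i\|$.

On each window, $\sum W(k)\succeq\eta L\sum_i\hat W_i$. Assumption~\ref{a:det} thus gives \eqref{eq:P} with some $a>0$ independent of $L$. An interval on which $\sigma$ is constant contributes at most $2b/|\lambda-\lambda'|$ to the sum in \eqref{eq:S}. Hence \eqref{eq:S} holds if
\[
\tau\ge2b\kappa^{-D}/|\lambda-\lambda'|\quad\text{for all distinct }\lambda,\lambda'\in\Lambda.
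\]
So Lemma~\ref{l:key} applies to the plant. It also applies to each model $(A_i,B_i)$ with the constant weight $W_i$ and a sufficiently long window. For small $\kappa$ and $\eps$, the linear loop is therefore uniformly exponentially stable and each $F_i$ is Schur.

Next we bound the predicted inputs. Let $c_1,c_2$ be constants independent of $\eps$ and $\sigma$. Inequality \eqref{eq:energy} with $W'=\hat W_i$ gives
\[
\sum_{i\in\mathcal I}\sum_{k\ge0}\|K_ix^i(k)\|^2\le c_1\eps\|\xi(0)\|^2.
\]
Thus $v^i=u+K_ix^i$ satisfies $\sum_k\|v^i(k)\|^2\le4c_1\eps\|\xi(0)\|^2$.

Fix $k$ and drive $x^+=F_ix+B_iv$ from $x^i(0)$, with $v=v^i$ before time $k$ and $v=0$ from then on. The solution equals $x^i$ up to time $k$, and it equals $F_i^jx^i(k)$ at time $k+j$. Inequality \eqref{eq:energy} for model $i$ gives
\begin{equation}\label{eq:pred}
\sum_{j\ge0}\|K_iF_i^jx^i(k)\|^2\le c_2\eps\|\xi(0)\|^2\quad\text{for all }i,k.
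\end{equation}
Choose $\eps$ so small that all these inputs lie in $\frac12\mathcal U$ for $\xi(0)\in\mathcal X_0$. The states of the linear loop are bounded uniformly in $\sigma$ and $\xi(0)\in\mathcal X_0$. Hence $F_i^Nx^i(k)\in\frac12\mathcal X_i^f$ for all $i,k$ once $N$ is large. By Lemma~\ref{l:match} and induction on $k$, all OCPs are feasible and the pSMPC loop equals the linear loop.

(b) Suppose $\psi A=\lambda\psi$ with $\psi\ne0$. Then
\[
|\psi\xi^+|\ge|\lambda||\psi\xi|-\max_{u\in\mathcal U}|\psi Bu|.
\]
If Assumption~\ref{a:plant} fails, we can choose $|\lambda|>1$, or $|\lambda|=1$ and $\psi B=0$. In both cases, a sufficiently large value of $|\psi\xi|$ never decreases.

If Assumption~\ref{a:det} fails, the real or imaginary part $\zeta$ of an offending eigenvector satisfies $T_iA^k\zeta=0$ for all $i,k$, while $A^k\zeta\not\to0$. From $\zeta$, every MPC returns zero at all times. A controller that reads only the $x^i$ applies the same inputs from $\zeta$ and from $0$, so these two trajectories cannot both converge to zero.
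\end{proof}

\subsection{Robust: Disturbances and Unstable Modes}
The same bank tolerates disturbances that the supervisor does not know.

\begin{theorem}\label{t:rob}
For the bank of Theorem~\ref{t:nom}(a), there are $\bar\nu,\gamma>0$ with the following property. If $\xi(0)\in\mathcal X_0$, $\sigma\in\mathcal S(\eta,\tau,L)$, and $\|\nu\|_\infty\le\bar\nu$, then every OCP is feasible at every instant and
\[
\|\xi(k)\|\le C\rho^k\|\xi(0)\|+\gamma\|\nu\|_\infty.
\]
\end{theorem}
\begin{proof}
Compare the disturbed and undisturbed linear loops under the same signal $\sigma$. Their transition matrices over $j$ steps have norm at most $C\rho^j$. So their states differ by at most $\gamma\|\nu\|_\infty$, where $\gamma=C/(1-\rho)$.

The powers of each $F_i$ are bounded. For small $\bar\nu$, the predicted inputs and terminal states thus change by elements of $\frac12\mathcal U$ and $\frac12\mathcal X_i^f$. By convexity, they remain in $\mathcal U$ and $\mathcal X_i^f$. Lemma~\ref{l:match} again identifies the pSMPC loop with the linear loop.
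\end{proof}

Exponentially unstable modes can be handled locally if every model contains them.

\begin{corollary}\label{c:uns}
Let $(A,B)$ be stabilizable and let Assumptions~\ref{a:model} and~\ref{a:det} hold. Suppose that no $T_i$ annihilates an eigenvector with $|\lambda|>1$. Then for each $\eta$ there is a $\tau$, and for each $L$ a bank \eqref{eq:ocp}, for which the conclusion of Theorem~\ref{t:rob} holds on some neighborhood $\mathcal X_0$ of the origin.
\end{corollary}
\begin{proof}
Let $\mathcal E$ be the spectral subspace of $A$ for $|\lambda|\le1$. It contains each invariant subspace $\ker T_i$. Choose a gain $K_0$ that vanishes on $\mathcal E$ and stabilizes the quotient by $\mathcal E$. Then $K_0=K_{0,i}T_i$ for suitable $K_{0,i}$.

The matrices $A-BK_0$ and $A_i-B_iK_{0,i}$ satisfy Assumptions~\ref{a:model}--\ref{a:plant}. Let $K_i'$ be the gains that Theorem~\ref{t:nom} provides for them, and put $K_i=K_{0,i}+K_i'$. Each $F_i$ is Schur and the linear loop is uniformly exponentially stable. For small initial states and disturbances, all its predictions are feasible, and Lemma~\ref{l:match} applies.
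\end{proof}

One unshared unstable mode can defeat slow switching, however small its growth rate and even without constraints.

\begin{proposition}\label{p:uns}
Let $\xi_1^+=\alpha\xi_1+u$ and $\xi_2^+=\xi_2+u$ with $\alpha>1$, and let $x^i=\xi_i$. Let $u=-K_i\xi_i$ stabilize model $i$. Then no signal whose activations all have even length steers the state $(1,-1)$ to zero. If $F_1,F_2\ge0$, no signal at all does so.
\end{proposition}
\begin{proof}
Note that $K_i>0$ and that $\xi_1-\xi_2$ increases by $(\alpha-1)\xi_1$ in each step. Let an activation start at a state with $\xi_1\ge0\ge\xi_2$.

Under MPC~1, all partial sums of $F_1^t\xi_1$ are nonnegative. So the second state stays nonpositive, and the difference stays at least at its initial value. Under MPC~2, the first state after $t$ steps is
\[
\alpha^t\xi_1-K_2\xi_2\,\frac{\alpha^t-F_2^t}{\alpha-F_2}\ge0,
\]
so the difference does not decrease. In both cases, the sign pattern holds again at the end if $F_i^t\ge0$. By induction, $\xi_1-\xi_2\ge2$ at all times.
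\end{proof}

\subsection{Discussion}
The proof uses the shares only through \eqref{eq:P}. It therefore suffices to guarantee them to a sub-bank that satisfies Assumption~\ref{a:det}. The other MPCs may be used at will, subject to the dwell time.

Some condition such as \eqref{eq:S} is unavoidable. Consider $\xi_1^+=\xi_2+u$, $\xi_2^+=\xi_1$, $\xi_3^+=0$, with $x^1=(\xi_1,\xi_2)$ and $x^2=\xi_3$. If MPC~2 is active at all odd instants, then $u=0$ at those instants, and $\xi_1(2k)=\xi_1(0)$ for every bank.

The result is structural and has limitations. The formula for $K_i$ uses only model $i$, but the thresholds for $\kappa$, $\tau$, $\eps$, and $N$ depend on the whole plant. The constant coefficient of $p$ is $\eps^{2^D-1}$, so convergence can be very slow, $N$ large, and $\bar\nu$ small. Feasibility is obtained by keeping the constraints inactive, and state constraints could be added in this way only locally. Finally, $\ell_i$ has a cross term, which the costs in \cite{source} do not have. We do not know whether it can always be avoided.

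\section{Numerical Example}\label{sec:ex}
We compare the two tunings on the plant \eqref{eq:ex}. All values follow from direct calculation for the loop near the origin.

\subsection{Setup}
Take $W_i=I$, $D=2$, $\kappa=1/2$, and $\eps=1/10$. Formula \eqref{eq:K} gives
\[
K_1=\begin{bmatrix}-0.004&-0.402\\0.002&0.2\end{bmatrix},\quad
F_1=\begin{bmatrix}0.998&0.8\\-0.004&0.598\end{bmatrix}.
\]
The gain $K_2$ is $K_1$ with its rows exchanged, and $F_2=F_1$ is Schur.

\subsection{Supervisor}
Since $\Lambda=\{1\}$, Theorem~\ref{t:nom} requires no dwell time. With sufficiently small parameters, a supervisor may reserve one fixed instant per period $L$ for each MPC and assign all other instants according to its own objective. For the specific parameters above, we examine strict alternation.

\subsection{Results}
By symmetry, the pair of active and idle model states evolves with the matrix
\[
\begin{bmatrix}-B_2K_1&A_1\\F_1&0\end{bmatrix}.
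\]
For the Riccati tuning of Proposition~\ref{p:ric}, its characteristic polynomial is
\[
(s^2-\tfrac13)(s^2-\tfrac23s-\tfrac13)-\tfrac49s(s+1).
\]
This is negative at $s=1.4$, so the spectral radius exceeds $1.4$. For the tuning \eqref{eq:K}, the polynomial is
\[
s^4-0.204s^3-1.592004s^2+0.200004s+0.600004.
\]
Its signs at $-0.99$, $-0.95$, $0$, $0.95$, and $0.99$ alternate. All four roots are thus real, and the spectral radius is below $0.99$.

\section{Conclusion}
For linear plants with input constraints and exact partial models, a bank of MPCs that take turns can achieve semi-global stabilization exactly when a centralized controller with the same measurements can. A gain that is linear in its weight makes separately designed controllers compatible under all fair and sufficiently slow switching signals. It also gives recursive feasibility and ISS for small disturbances, without open-loop stability or disturbance measurements. The best attainable decay rates, inexact models, and nonlinear plants remain open.

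\end{document}
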